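# Subgroup Generalization of Graph Neural Networks from a Finite Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Deng and Mei bounded the risk of a graph neural network (GNN) on a subgroup of test nodes in terms of the subgroup's distance to the training set. Their proof develops a PAC-Bayesian theory for non-IID data and then derandomizes it. In this paper, we give a short elementary proof under the same assumptions. We cover the weights by a fixed grid of cubes, find in each cube one network whose expected test loss is controlled by its expected training loss, and apply Hoeffding's inequality to these finitely many networks. The bound holds for all admissible networks at once, with explicit constants and with a sample-size threshold that does not depend on the distance.

## 1 Introduction

Graph neural networks (GNNs) for node classification are trained on one part of a graph and evaluated on another. The two parts need not be independent and identically distributed (IID) samples. Ma, Deng and Mei [1] gave a generalization bound for this setting. Their main theorem (Theorem 3 of [1]) controls the risk on a subgroup of test nodes through its distance to the training set, which suggests why accuracy differs across subgroups.

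The proof in [1] has many stages. A change of measure gives a PAC-Bayesian theorem for stochastic classifiers, and conditioning the posterior converts it to deterministic ones. A discrepancy term is bounded by a pairing argument and matrix concentration. The proof then uses a perturbation lemma of Neyshabur et al. [2], a Kullback–Leibler computation, and a union bound over priors indexed by weight norms.

In this work, we keep only the pairing argument and replace the rest by a comparison of two exponents. With $n$ training nodes, the assumptions of [1] say that networks with a large train–test discrepancy have Gaussian measure at most $e^{-n^{2\alpha}}$. Any grid cube that the pairing argument does not handle has measure at least $e^{-O(n^{\alpha})}$, so such networks cannot fill it. This reduces the theorem to a finite hypothesis class.

Our contributions are the following.

1. We prove the main theorem of [1] with Hoeffding's inequality as the only cited tool. Section 4.2 and Appendix A contain the whole argument.
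2. We obtain explicit constants, a sharper form of the bound, and a sample-size threshold that is uniform in the distance to the training set.

## 2 Related Work

### 2.1 Subgroup Generalization of Graph Neural Networks

The closest work is [1], to which the setting, the assumptions and Lemma 1 are due. Its analysis has been extended to differences in homophily [3], to out-of-distribution generalization [4], and to multi-hop aggregation [5]. These extensions retain the PAC-Bayesian argument and modify the discrepancy estimate. Recent bounds based on optimal transport [6, 7] are different statements. We know of no earlier proof of the bound of [1] that avoids the PAC-Bayesian framework.

### 2.2 Covering Arguments

Spending part of a margin to pass to a finite cover is classical [8], and Long and Sedghi [9] apply covers of the parameter space to neural networks. Measuring a set of classifiers by its prior mass goes back to McAllester [10]. Comparing a test point with a nearby training point under Lipschitz label probabilities also appears in Sener and Savarese [11]. What we add is the choice of the cover: its points can be selected outside the exceptional set allowed by the assumptions of [1].

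## 3 Preliminaries

We first recall the setting of [1] and then list three standard facts.

### 3.1 The Setting and Notations

**Nodes and labels.** A graph $G$, node features $X$ and an aggregation function $g$ are fixed. Node $i$ has aggregated feature $z_i=g_i(X,G)\in\mathbb R^{D'}$. The labels $y_i\in\{1,\dots,K\}$ are independent and are the only source of randomness. We fix a training set $V_0$ of size $N_0$ and a test subgroup $V_m$ of size $N_m$, and write $n=N_0$.

**The GNN model.** A network is a tuple of matrices $w=(W_1,\dots,W_L)$, viewed as a point of $\mathbb R^d$. Its output at node $i$ is $f_w(z_i)\in\mathbb R^K$, where
$$f_w(z)=W_L\,\phi(W_{L-1}\cdots\phi(W_1z))$$
and $\phi$ is the ReLU. The layer sizes are fixed, and $b\ge1$ bounds the hidden widths. We use the two norms
$$\|w\|=\Big(\sum_{l}\|W_l\|_F^2\Big)^{1/2},\qquad T(w)=\max_l\|W_l\|_2\le\|w\|.$$

**Margin losses.** For $a\in\mathbb R^K$ and $\theta\ge0$, put $\ell^\theta(a,k)=\mathbf 1\big[a[k]\le\theta+\max_{k'\ne k}a[k']\big]$. For $p\in\{0,m\}$, define
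$$\widehat{\mathcal L}^\theta_p(w)=\frac1{N_p}\sum_{i\in V_p}\ell^\theta(f_w(z_i),y_i),\qquad \mathcal L^\theta_p(w)=\mathbb E_y\,\widehat{\mathcal L}^\theta_p(w).$$
Both are nondecreasing in $\theta$. We fix a margin $\gamma>0$, since the bound of [1] is vacuous at $\gamma=0$.

### 3.2 Three Standard Facts

Moving each coordinate by at most $\gamma/8$ moves a difference of two coordinates by at most $\gamma/4$. Hence
$$\|a-a'\|_\infty\le\gamma/8\quad\Longrightarrow\quad \ell^\theta(a,k)\le\ell^{\theta+\gamma/4}(a',k).\tag{1}$$
Since $\phi$ is 1-Lipschitz and $\phi(0)=0$,
$$\|f_w(z)-f_w(z')\|_2\le T(w)^L\|z-z'\|_2,\qquad f_w(0)=0.\tag{2}$$
Finally, let $Y$ be the average of $n$ independent $[0,1]$-valued random variables, not necessarily identically distributed. Hoeffding's inequality [12] states that, for $\xi>0$,
$$\Pr(\mathbb EY-Y>\xi)\le e^{-2n\xi^2}.\tag{3}$$

## 4 The Generalization Bound and Its Implications

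We state the assumptions, construct a finite set of representative networks, and then give the bound.

### 4.1 Assumptions on the Data and the Model

**Definition 1 (Distance and Near Sets [1]).** Put
$$\epsilon=\epsilon_m=\max_{j\in V_m}\min_{i\in V_0}\|z_i-z_j\|_2,\qquad V_m^{(i)}=\{j\in V_m:\|z_i-z_j\|_2\le\epsilon\}\quad(i\in V_0).$$

The near sets $V_m^{(i)}$ cover $V_m$. We also write
$$t=\Big(\frac{\gamma}{8\epsilon}\Big)^{1/L},\qquad \Delta(v)=\mathcal L_m^{\gamma/4}(v)-\mathcal L_0^{\gamma/2}(v)-cK\epsilon\quad(v\in\mathbb R^d),$$
where $c$ is the constant in Assumption 1. The following are Assumptions 1–4 of [1].

**Assumption 1 (Lipschitz Label Probabilities).** There are $c$-Lipschitz functions $\eta_1,\dots,\eta_K$ with $\Pr(y_i=k)=\eta_k(z_i)$ for all $i$ and $k$.

**Assumption 2 (Balanced Near Sets).** The sets $V_m^{(i)}$, $i\in V_0$, are pairwise disjoint and have a common size $s_m\ge1$.

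**Assumption 3 (Large Discrepancy Is Rare).** For a fixed $\alpha\in(0,\frac14)$, the Gaussian measure $P=\mathcal N(0,\sigma^2I_d)$ with
$$\sigma^2=\frac{t^2}{2b\,(n^\alpha+\ln 2bL)}$$
satisfies $P(\Delta>n^{-\alpha}\mid T>t)\le e^{-n^{2\alpha}}$. If $\epsilon=0$, then $t=\infty$ and nothing is assumed.

**Assumption 4 (Bounded Features and Weights).** The admissible networks lie in $\Theta=\{w:\|W_l\|_F\le C\text{ for all }l\}$. Neither $C$ nor $B=B_m=\max_{i\in V_0\cup V_m}\|z_i\|_2$ depends on $n$.

**Remark 1.** In [1], Assumption 3 is worded with an upper bound on $\sigma^2$ that contains a free parameter $\lambda$. The proof there applies it with $\lambda=n^{2\alpha}$ and with $\sigma^2$ equal to that upper bound. This is the value displayed above. Appendix B.1 shows that the theorem would be false if the assumption were required only for some arbitrarily small variance.

If $2BC^L\le\gamma$, then by (2) every training logit of every $w\in\Theta$ lies in $[-\gamma/2,\gamma/2]$. In that case $\widehat{\mathcal L}_0^\gamma(w)=1\ge\mathcal L_m^0(w)$, and there is nothing to prove. We therefore assume $2BC^L>\gamma$, so that
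$$\Lambda:=LC\,(2B/\gamma)^{1/L}>1 .$$

### 4.2 A Finite Set of Representative Networks

**Networks with small weights.** These have no positive discrepancy. The next lemma is the pairing estimate of [1], and we prove it in Appendix A.1.

**Lemma 1 (Pairing).** *Under Assumptions 1 and 2, every $v\in\mathbb R^d$ with $T(v)\le t$ satisfies $\Delta(v)\le0$.*

**The grid.** Put $t_0=(\gamma/(16B))^{1/L}$ and $R=\sqrt L\,C+t_0$. Since $\epsilon\le2B$, we have $t\ge t_0$. Call $v$ *close* to $w$ if
$$\|f_v(z)-f_w(z)\|_\infty\le\gamma/8\quad\text{whenever }\|z\|_2\le B.$$

The map $(w,z)\mapsto f_w(z)$ is uniformly continuous on the compact set $\{\|w\|\le R,\ \|z\|_2\le B\}$. So there is $r\in(0,t_0/2]$ such that $v$ is close to $w$ whenever $w\in\Theta$ and $\|v-w\|\le r$.

Cover $\Theta$ by finitely many cubes of diameter $r$, each meeting $\Theta$, and let $J$ be their number. All of them lie in the ball $\{\|v\|\le R\}$. The grid depends only on the layer sizes and on $B,C,\gamma$.

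**Lemma 2 (One Representative per Cube).** *There is $n_1$, depending only on the layer sizes and on $B,C,\gamma,\alpha$, with the following property. If $n\ge n_1$ and Assumptions 1–4 hold, then every cube $Q$ of the grid contains a point $v_Q$ with*
$$\Delta(v_Q)\le n^{-\alpha}\,\mathbf 1[T(v_Q)>t].$$

The proof, in Appendix A.2, bounds the Gaussian density on a cube from below.

### 4.3 The Bound for Graph Neural Networks

Applying (3) to the $J$ representatives gives the main theorem (see Appendix A.3).

**Theorem 1 (Subgroup Generalization Bound).** *There is $n_0$, depending only on the layer sizes and on $B,C,\gamma,\alpha$, with the following property. Let $N_0\ge n_0$, let Assumptions 1–4 hold, and let $\delta\in(0,1)$. With probability at least $1-\delta$ over the training labels, every $w\in\Theta$ satisfies both*
$$\mathcal L_m^0(w)\le\widehat{\mathcal L}_0^\gamma(w)+cK\epsilon_m+\frac{\mathbf 1[T(w)>t/2]}{N_0^{\alpha}}+\sqrt{\frac{\ln(J/\delta)}{2N_0}}\tag{4}$$
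*and*
$$\mathcal L_m^0(w)\le\widehat{\mathcal L}_0^\gamma(w)+cK\epsilon_m+\frac{4\sum_{l=1}^L\|W_l\|_F^2}{(\gamma/8)^{2/L}N_0^{\alpha}}\,\epsilon_m^{2/L}+\frac1{8N_0^{1-2\alpha}}+\frac1{N_0^{2\alpha}}\ln\frac{LC(2B_m)^{1/L}}{\gamma^{1/L}\delta}.\tag{5}$$

Theorem 3 of [1] has the four error terms of (5) inside $O(\cdot)$, with an extra factor $b$ in the second. Since $b\ge1$, it follows from (5) with implied constant 4.

### 4.4 Implications of the Bound

**Subgroups near the training set.** The threshold $n_0$ does not depend on $\epsilon_m$, $c$ or $\delta$. In contrast, the largeness condition used in the proof in [1], recalled as (7) below, eventually fails if $\epsilon_m=o(N_0^{-\alpha L/2})$. Theorem 1 also covers subgroups that approach the training set this quickly.

**The source of the slow rate.** By (4), the statistical error has order $N_0^{-1/2}$. The slower term $N_0^{-\alpha}$ is exactly the slack permitted by Assumption 3, and it disappears when $T(w)\le t/2$.

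## 5 Conclusion

We have derived the subgroup generalization bound of Ma, Deng and Mei from a pairing estimate, a lower bound on a Gaussian density, and Hoeffding's inequality for a finite class. The Gaussian measure enters only because Assumption 3 is phrased in terms of it. Any other hypothesis that supplies one network of small discrepancy in each cube would serve equally well.

## Appendix A Proofs

### A.1 Proof of Lemma 1

Let $i\in V_0$ and $j\in V_m^{(i)}$. By (2), $\|f_v(z_j)-f_v(z_i)\|_\infty\le T(v)^L\epsilon\le\gamma/8$. Applying (1) and then Assumption 1,
$$\sum_k\eta_k(z_j)\,\ell^{\gamma/4}(f_v(z_j),k)\le\sum_k\eta_k(z_j)\,\ell^{\gamma/2}(f_v(z_i),k)\le\sum_k\eta_k(z_i)\,\ell^{\gamma/2}(f_v(z_i),k)+cK\epsilon .$$
Average over all such pairs $(i,j)$. By Assumption 2, each $j\in V_m$ occurs once and each $i\in V_0$ occurs $s_m$ times. This gives $\mathcal L_m^{\gamma/4}(v)\le\mathcal L_0^{\gamma/2}(v)+cK\epsilon$. ∎

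### A.2 Proof of Lemma 2

If $Q$ has a point with $T\le t$, take it as $v_Q$ and apply Lemma 1.

Otherwise $Q\subseteq\{T>t\}$, so $t_0\le t<R$. It follows that $\sigma\le R$ and $1/(2\sigma^2)\le b(n^\alpha+\ln2bL)/t_0^2$. Bounding the density of $P$ from below on $Q$ gives
$$P(Q\mid T>t)\ \ge\ P(Q)\ \ge\ \frac{(r/\sqrt d)^d}{(2\pi R^2)^{d/2}}\exp\Big(-\frac{bR^2}{t_0^2}\,(n^\alpha+\ln 2bL)\Big).$$
The right side has the form $a_1e^{-a_2n^\alpha}$, where $a_1,a_2>0$ depend only on the layer sizes and on $B,C,\gamma$. Choose $n_1$ so that it exceeds $e^{-n^{2\alpha}}$ for all $n\ge n_1$. By Assumption 3, $Q$ is then not contained in $\{\Delta>n^{-\alpha}\}$. Take $v_Q\in Q$ outside this set. ∎

### A.3 Proof of Theorem 1

Write $\Gamma(v)=\mathcal L_0^{\gamma/2}(v)-\widehat{\mathcal L}_0^{\gamma/2}(v)$. If $v$ is close to $w$, two applications of (1) give
$$\mathcal L_m^0(w)-\widehat{\mathcal L}_0^\gamma(w)\ \le\ \mathcal L_m^{\gamma/4}(v)-\widehat{\mathcal L}_0^{\gamma/2}(v)\ =\ cK\epsilon+\Delta(v)+\Gamma(v).\tag{6}$$

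Let $n\ge n_1$. The function $\Delta$ involves only expected losses, so the points $v_Q$ of Lemma 2 can be fixed before the labels are drawn. By (3) and a union bound, with probability at least $1-\delta$, all $J$ cubes satisfy
$$\Gamma(v_Q)\le\xi:=\sqrt{\frac{\ln(J/\delta)}{2n}}.$$

On this event, take any $w\in\Theta$ and a cube $Q$ containing it. Then $v_Q$ is close to $w$. Moreover, $T(v_Q)>t$ implies $T(w)>t-r\ge t/2$. So (6) with $v=v_Q$ and Lemma 2 give (4).

To deduce (5), first note that
$$\mathbf 1[T(w)>t/2]\le\frac{4\|w\|^2}{t^2}=\frac{4\|w\|^2\,\epsilon^{2/L}}{(\gamma/8)^{2/L}}.$$
Since $2\alpha<\frac12$ and $\Lambda>1$, we can choose $n_0\ge n_1$ so that $\sqrt{(\ln J)/(2n)}\le n^{-2\alpha}\ln\Lambda$ for all $n\ge n_0$. For such $n$, the AM–GM inequality gives
$$\xi\le\sqrt{\frac{\ln J}{2n}}+\sqrt{\frac{\ln(1/\delta)}{2n}}\le\frac{\ln\Lambda}{n^{2\alpha}}+\frac{\ln(1/\delta)}{n^{2\alpha}}+\frac1{8n^{1-2\alpha}}.$$
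Substituting these two estimates into (4) gives (5). ∎

## Appendix B Discussions

Nothing in this appendix is used in the proof of Theorem 1.

### B.1 The Variance in Assumption 3

We show that Assumption 3 cannot be read as holding merely for some small $\sigma$.

Take $L=K=D'=b=C=2$ and $\gamma=1$. Give every node the label 1, so that $c=0$. Let the training features be $(1,i/n)$ and the test features $(-1,i/n)$, for $i=1,\dots,n$. Then $\epsilon=2$, $t=\frac14$ and $B=\sqrt2$, and Assumptions 1, 2 and 4 hold.

If $\|v\|\le\frac12$, the product of the two spectral norms is at most $\frac18$. All logits are then smaller than $\frac14$ in absolute value, so $\mathcal L_0^{1/2}(v)=1$ and $\Delta(v)\le0$. Writing $v_1$ for one coordinate of $v$, we obtain
$$P(\Delta>n^{-\alpha}\mid T>t)\le\frac{P(\|v\|>1/2)}{P(|v_1|>1/4)}=e^{-(3/32+o(1))/\sigma^2}\qquad(\sigma\to0).$$
Thus, for each $n$, the inequality in Assumption 3 holds for all sufficiently small $\sigma$.

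However, the network with $W_1=\operatorname{diag}(1,0)$ and $W_2=\operatorname{diag}(2,0)$ has $\widehat{\mathcal L}_0^1=0$ and $\mathcal L_m^0=1$ for every $n$, while all error terms of the bound tend to zero.

### B.2 An Explicit Threshold

One can take $r=\gamma/(48LBC^{L-1})$. Indeed, $2BC^L>\gamma$ gives $r<C/L$ and $t_0<C$, so $r=t_0^L/(3LC^{L-1})\le t_0/3$. If $w\in\Theta$, $T(v-w)\le r$ and $\|z\|_2\le B$, then replacing one layer at a time, as in [2], gives
$$\|f_v(z)-f_w(z)\|_2\le LB(C+r)^{L-1}r\le e\gamma/48<\gamma/8 .$$
Tiling $[-C,C]^d$ gives $J\le(1+2C\sqrt d/r)^d$. Theorem 1 therefore holds as soon as
$$n^{2\alpha}>d\ln\frac{R\sqrt{2\pi d}}{r}+\frac{bR^2}{t_0^2}(n^\alpha+\ln2bL)\qquad\text{and}\qquad n^{1-4\alpha}\ge\frac{d\ln(1+2C\sqrt d/r)}{2(\ln\Lambda)^2}.$$

### B.3 The Sample-Size Condition of the Original Proof

The theorem in [1] leaves its threshold unspecified. Its proof requires $b$ to bound every layer dimension and uses the condition
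$$\sigma\le\frac{\gamma}{84LBC^{L-1}\sqrt{b\ln4bL}}.\tag{7}$$
The two thresholds are not comparable: (7) depends on $\epsilon$, while ours depends on the number of weights $d$. Choosing a single representative also works under (7). The argument below is in the spirit of [10], and its case split follows the discrepancy estimate of [1].

**Proposition 1 (The Bound under Condition (7)).** *Suppose that Assumptions 1–4 and (7) hold, and that every layer dimension is at most $b$. With probability at least $1-\delta$, every $w\in\Theta$ satisfies*
$$\mathcal L_m^0(w)\le\widehat{\mathcal L}_0^\gamma(w)+cK\epsilon+\frac{\|w\|^2/\sigma^2+3+\ln(1/\delta)}{n^{2\alpha}}+\frac1{8n^{1-2\alpha}}.$$

This is at least as strong as the explicit inequality behind the $O(\cdot)$ in [1], which has $2+\ln(3\Lambda)$ in place of $3$ and $\frac14$ in place of $\frac18$.

*Proof.* We use two published estimates. The first is the exponential form of (3), namely $\mathbb Ee^{\lambda(\mathbb EY-Y)}\le e^{\lambda^2/(8n)}$ [12]. The second is $P(T>s)\le2bL\,e^{-s^2/(2b\sigma^2)}$, which is [13, Theorem 4.1.1] applied to each layer. Put $\lambda=n^{2\alpha}$.

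First, $P(\lambda\Delta>x)\le e^{-x}$ for every $x\ge0$:

- For $x\le n^\alpha$, use Lemma 1 and $P(T>t)\le e^{-n^\alpha}$.
- For $n^\alpha<x\le\lambda$, use Lemma 1 and Assumption 3.
- For $x>\lambda$, use $\Delta\le1$.

Second, by Fubini's theorem and Markov's inequality, $\int e^{\lambda\Gamma}dP\le e^{\lambda^2/(8n)}/\delta$ with probability at least $1-\delta$. On this event, for every $x\ge0$,
$$P\big(\lambda\Gamma>x+\lambda^2/(8n)+\ln(1/\delta)\big)\le e^{-x}.$$

Now let $w\in\Theta$, $\kappa=\|w\|^2/(2\sigma^2)$ and $S=\{T\le r\}$, with $r$ as in B.2. Condition (7) gives $r\ge\sigma\sqrt{2b\ln4bL}$, so $P(S)\ge\frac12$. Since $S=-S$, the standard Gaussian shift estimate applies:
$$P(w+S)=e^{-\kappa}\int_S\cosh\big(\langle w,u\rangle/\sigma^2\big)\,dP(u)\ge\tfrac12e^{-\kappa}.$$
For $x=\kappa+\frac32$, this exceeds $2e^{-x}$. Hence some $v\in w+S$ avoids both exceptional sets above. By B.2 it is close to $w$, and (6) gives the claim. ∎

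### B.4 Limitations of the Analysis

Like the original theorem, Theorem 1 is a large-sample statement. The width is absent from the error terms of (5), but it enters $n_0$, which is far above practical training sizes. We have also not weakened Assumption 3. The example in B.1 shows that it cannot simply be dropped.
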